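\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Pareto-optimal solution of project scheduling problems\\ with any number of rank-one criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study project scheduling under time lags and finite time windows with an arbitrary number $m$ of criteria, such as the makespans of $m$ subprojects. In max-plus algebra, each of these criteria is a form $\bm{x}^{-}\bm{A}\bm{x}$ with a matrix of rank one. Krivulin and Gubanov solved the problem for $m=1$, and we solve it for all $m$. The vertices of the Pareto frontier are expressed by tropical permanents, and all Pareto-optimal schedules by Kleene matrices. However large the project, the frontier has at most $\binom{2m-2}{m-1}$ vertices, and we find the exact maximum number of its faces in every dimension. With $m$ as part of the input, we list the frontier in time polynomial in the sizes of the input and output. The output consists of all Pareto vectors when data and schedules are integer, and of all faces when data are rational and schedules real. In the integer case, rank one is the exact limit: for criteria given by copies of any fixed integer matrix of higher tropical rank, no such algorithm exists unless $\mathrm{P}=\mathrm{NP}$. For arbitrary matrices, we bound the size of the real frontier in terms of their tropical ranks alone.
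\\

\textbf{Key-Words:} tropical optimization, multicriteria project scheduling, Pareto frontier, output-polynomial algorithm, tropical rank.
\\

\textbf{MSC (2020):} 90C24, 90C29, 15A80, 90B35, 68Q25
\end{abstract}

\section{Introduction}

Temporal project scheduling assigns times to activities that are linked by time lags and confined to time windows \cite{Neumann2003}. A large project is seldom judged by a single number. Every contractor or team wants its own part to be short, and the lags put these wishes in conflict. The planner then needs the Pareto frontier, which records all compromises that cannot be improved for one party without harming another \cite{Tkindt2006}. In this setting the number of criteria grows with the project.

Tropical algebra gives complete solutions to many problems with one criterion. The criterion is written as a conjugate quadratic form $\bm{x}^{-}\bm{A}\bm{x}$, and all optimal schedules are generated by one matrix \cite{Krivulin2017}. Krivulin and Gubanov \cite{KG2024} singled out the matrices $\bm{A}$ of rank one, which cover the makespan and the deviation of start times. They obtained a short formula for this case, evaluated in $O(n^{3})$ operations for $n$ activities, and named multicriteria problems as a direction in which to extend it.

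Complete tropical solutions have been published for two criteria \cite{Krivulin2020a,Krivulin2020b}, and two criteria under two-sided constraints are studied in \cite{Hassan2026}. For $m$ criteria, the general method of Joswig and Loho \cite{Joswig2020} finds the $N$ Pareto vectors of a discrete problem through $O(N^{\lfloor m/2\rfloor})$ scalar problems. This bound is polynomial only for fixed $m$. Since $N$ can be exponential, the natural goal is an \emph{output-polynomial} algorithm, whose running time is polynomial in the sizes of the input and output. Even multicriteria shortest paths have no such algorithm unless $\mathrm{P}=\mathrm{NP}$ \cite{Boekler2017}. The minimal integer solutions of a monotone linear system can be listed in incremental quasi-polynomial time \cite{Boros2002}, but the system must be given explicitly, and ours has exponentially many inequalities.

In this paper we show that the rank-one condition of \cite{KG2024} decides whether the multicriteria integer problem is tractable. We assume finite time windows and consistent constraints, and prove the following.
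\begin{enumerate}[(1)]
\item For any number $m$ of rank-one criteria, the frontier is determined by one $m\times m$ matrix. Its vertices and all Pareto-optimal schedules are given by explicit formulas (Theorem~\ref{T-solution}).
\item The frontier has at most $\binom{2m-2}{m-1}$ vertices. This bound and its analogues for faces of all dimensions are attained simultaneously (Theorem~\ref{T-bound}).
\item With $m$ as part of the input, output-polynomial algorithms list all Pareto vectors of the integer problem, and all faces of the real frontier for rational data (Theorem~\ref{T-list}). No nondegeneracy is assumed.
\item For every fixed integer matrix of higher tropical rank, the integer problem with criteria given by copies of that matrix has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{T-hard}).
\item For matrices of tropical ranks $r_{1},\ldots,r_{m}$, the real frontier is described by fewer than $\prod_{k}(r_{k}+1)$ inequalities. Its size is unbounded over any family of matrices of unbounded tropical rank (Theorem~\ref{T-rank}).
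\end{enumerate}
The dichotomy formed by (3) and (4) is the main result.

Several known ideas enter the proofs. We represent the frontier as a projection of part of a tropical polytope, whose faces were counted in \cite{Balinski1984,Develin2004}. The same projection links the cores of assignment and permutation games \cite{Quint1996}. The vertex formula combines the degree vectors of \cite{Balinski1984} with the tropical Cramer rule \cite{RichterGebert2005}. The algorithms follow the scheme of repairing a known solution after a small change \cite{Lawler1980,Schwikowski2002}. Our point is that, for rank-one criteria, the minimal repairs are minimal separators in a digraph, which can be generated as in \cite{Berry2000}. The hardness proof uses an encoding of satisfiability that is familiar from \cite{Lawler1980,Gurvich1999}.

Section~\ref{S-PSP} states the scheduling problem, and Section~\ref{S-TA} collects the algebraic tools. The theorems above are proved in Section~\ref{S-TOP} and applied to scheduling in Section~\ref{S-SPSP}. An example follows in Section~\ref{S-AVS}, and Section~\ref{S-C} concludes.

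\section{Project scheduling problems}
\label{S-PSP}

We use the constraints of \cite{KG2024}. Activity $i=1,\ldots,n$ starts at time $x_{i}$ and finishes at time $y_{i}$. Given start--start, start--finish and finish--start lags $b_{ij}$, $c_{ij}$ and $d_{ij}$, a schedule must satisfy
\begin{equation}
\begin{gathered}
\max_{j}(b_{ij}+x_{j})\leq x_{i},
\qquad
\max_{j}(c_{ij}+x_{j})=y_{i},
\qquad
\max_{j}(d_{ij}+y_{j})\leq x_{i},
\\
g_{i}\leq x_{i}\leq h_{i},
\qquad
y_{i}\leq f_{i},
\qquad
i=1,\ldots,n.
\end{gathered}
\label{E-constraints}
\end{equation}
An absent lag equals $-\infty$. The durations $c_{ii}$ and the bounds $g_{i}$, $h_{i}$, $f_{i}$ are assumed finite.

Let $I_{1},\ldots,I_{m}$ be nonempty sets of activities, called subprojects, which may overlap. Subproject $k$ is judged by its makespan or by the deviation of its start times,
\begin{equation}
\varphi_{k}=\max_{i\in I_{k}}y_{i}-\min_{i\in I_{k}}x_{i}
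\qquad\text{or}\qquad
\varphi_{k}=\max_{i\in I_{k}}x_{i}-\min_{i\in I_{k}}x_{i}.
\label{E-criteria}
\end{equation}

A feasible schedule is \emph{Pareto-optimal} if no feasible schedule makes one criterion smaller and none larger. Its vector $(\varphi_{1},\ldots,\varphi_{m})$ is then a \emph{Pareto vector}, and these vectors form the \emph{Pareto frontier}. The task is to find the frontier and all Pareto-optimal schedules. In the \emph{integer problem}, the data are integer and only integer schedules are admitted.

\section{Tropical algebra}
\label{S-TA}

\subsection{Matrices and vectors}

We work over $\mathbb{R}\cup\{-\infty\}$ with $\oplus=\max$ and $\otimes=+$; see \cite{Butkovic2010}. Products of matrices and vectors are tropical, and $\lambda\otimes\bm{M}$ is obtained by adding $\lambda$ to all entries of $\bm{M}$. For a vector and a real $\lambda$, we call this operation a \emph{shift}. All other arithmetic, as in $\bm{v}-\bm{z}$ or $\varepsilon\bm{d}$, is ordinary, and so are the notions of convexity.

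A matrix or vector is \emph{nonzero} if it has a finite entry, and integer or rational if its finite entries are. A vector is \emph{regular} if all its entries are finite. The row vector $\bm{x}^{-}$ is obtained from the transpose of $\bm{x}$ by negating the finite entries.

A square matrix $\bm{M}=(m_{ij})$ of order $n$ defines a digraph with an arc $(i,j)$ of weight $m_{ij}$ for each finite entry. Cycles have no repeated nodes, and loops count as cycles. The Kleene matrix is $\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1}$, where $\bm{I}$ is the tropical identity. The following facts are standard \cite{Butkovic2010,Krivulin2017}.

\begin{lemma}
\label{L-star}
The inequality $\bm{M}\bm{x}\leq\bm{x}$ has a regular solution if and only if no cycle has positive weight. In that case $\bm{M}^{\ast}\bm{M}^{\ast}=\bm{M}^{\ast}\geq\bm{I}\oplus\bm{M}$, and the inequality is equivalent to $\bm{M}^{\ast}\bm{x}=\bm{x}$. If it has solutions with $\bm{g}\leq\bm{x}\leq\bm{h}$, where $\bm{g}$ and $\bm{h}$ are regular, then these solutions are exactly
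\begin{equation*}
\bm{x}=\bm{M}^{\ast}\bm{u},
\qquad
\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{M}^{\ast})^{-}.
\end{equation*}
\end{lemma}

\subsection{Tropical rank and tropical polytopes}

The tropical permanent is $\per\bm{M}=\max_{\sigma}\sum_{i}m_{i\sigma(i)}$, where $\sigma$ runs over all permutations. The empty matrix has permanent $0$. A square matrix is \emph{nonsingular} if this maximum is finite and attained only once. The \emph{tropical rank} of a matrix is the largest order of a nonsingular submatrix \cite{Develin2005}.

If a nonzero matrix $\bm{A}$ has no nonsingular $2\times2$ submatrix, then $a_{ij}+a_{kl}=a_{il}+a_{kj}$ for all indices. Fixing a finite entry $a_{kl}$ gives $\bm{A}=\bm{p}\bm{q}^{-}$ with nonzero vectors $\bm{p}$ and $\bm{q}$, which are integer if $\bm{A}$ is. Conversely, all permutations tie in any square submatrix of $\bm{p}\bm{q}^{-}$. Thus these products are exactly the matrices of rank one, and every matrix of higher rank has a nonsingular $2\times2$ submatrix.

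For a real $m\times m$ matrix $\bm{W}=(w_{kl})$, consider the polyhedron
\begin{equation}
E=\{(\bm{v},\bm{z})\in\mathbb{R}^{m}\times\mathbb{R}^{m}:\ v_{k}-z_{l}\geq w_{kl}\ \text{for all }k,l\},
\label{E-E}
\end{equation}
taken modulo common shifts of $\bm{v}$ and $\bm{z}$. A pair $(k,l)$ is \emph{tight} at a point, or on a face, if its inequality holds there as an equality. The pairs tight on a face form a bipartite graph on the $m$ rows and $m$ columns. The directions parallel to the face are those constant on each connected component of this graph. Hence a vertex has one component and an edge has two.

The bounded faces of $E$ form the tropical polytope spanned by $\bm{W}$. Call $\bm{W}$ \emph{generic} if all its square submatrices are nonsingular. Such matrices are dense.

\begin{lemma}[\cite{Develin2004}]
\label{L-DS}
For $j=0,\ldots,m-1$, the polyhedron $E$ has at most
\begin{equation*}
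\kappa_{m,j}=\frac{(2m-2-j)!}{j!\,(m-1-j)!\,(m-1-j)!}
\end{equation*}
bounded faces of dimension $j$, with equality if $\bm{W}$ is generic.
\end{lemma}

The equality is Corollary~25 of \cite{Develin2004}. By the duality established there, the bounded $j$-faces correspond to the interior cells of codimension $j$ in a regular subdivision of a product of two simplices. A small generic perturbation of $\bm{W}$ refines the subdivision, which gives the inequality.

\section{Tropical optimization problems}
\label{S-TOP}

\subsection{Minimization of several conjugate quadratic forms}

Given matrices $\bm{A}_{1},\ldots,\bm{A}_{m},\bm{B}$ of order $n$ and vectors $\bm{g},\bm{h}$, we consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}}\quad
&
\bm{\varphi}(\bm{x})=(\bm{x}^{-}\bm{A}_{1}\bm{x},\ldots,\bm{x}^{-}\bm{A}_{m}\bm{x});
\\
\text{s.t.}\quad
&
\bm{B}\bm{x}\leq\bm{x},
\quad
\bm{g}\leq\bm{x}\leq\bm{h}.
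\end{aligned}
\label{P}
\end{equation}
Throughout this section we make the \emph{standing assumptions} that the $\bm{A}_{k}$ are nonzero, $\bm{g}$ and $\bm{h}$ are regular, and the feasible set $X$ is nonempty. Define the attainable set
\begin{equation*}
\Theta=\{\bm{\theta}\in\mathbb{R}^{m}:\ \bm{\varphi}(\bm{x})\leq\bm{\theta}\ \text{for some }\bm{x}\in X\}.
\end{equation*}
It is a projection of a polyhedron, and so a polyhedron. Since $X$ is compact, its recession cone is $\mathbb{R}_{+}^{m}$. The Pareto frontier is the set of minimal points of $\Theta$. A point fails to be minimal exactly when the smallest face containing it is parallel to a coordinate axis, that is, unbounded. The frontier is therefore the union of the bounded faces of $\Theta$, which we call the \emph{faces of the frontier}.

For a real $\theta$, the inequality $\bm{x}^{-}\bm{A}\bm{x}\leq\theta$ is equivalent to $((-\theta)\otimes\bm{A})\bm{x}\leq\bm{x}$. Hence the vectors $\bm{x}\in X$ with $\bm{\varphi}(\bm{x})\leq\bm{\theta}$ are given by Lemma~\ref{L-star} with $\bm{M}=\bm{B}\oplus\bigoplus_{k}(-\theta_{k})\otimes\bm{A}_{k}$. If the data and $\bm{\theta}\in\Theta$ are integer, then $\bm{M}^{\ast}\bm{g}$ is an integer solution. Thus the Pareto vectors of the integer problem are the minimal elements of $\Theta\cap\mathbb{Z}^{m}$.

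Next we absorb the box into the matrix. For a regular $\bm{x}$, the inequality $\bm{g}\bm{h}^{-}\bm{x}\leq\bm{x}$ reads $\max_{j}(x_{j}-h_{j})\leq\min_{i}(x_{i}-g_{i})$. It holds exactly when some shift of $\bm{x}$ lies between $\bm{g}$ and $\bm{h}$. Put
\begin{equation*}
\bm{S}=(\bm{B}\oplus\bm{g}\bm{h}^{-})^{\ast}.
\end{equation*}
By Lemma~\ref{L-star}, all entries of $\bm{S}$ are finite, and the regular solutions of $\bm{S}\bm{x}=\bm{x}$ are the shifts of the vectors in $X$. Shifts do not change $\bm{\varphi}$, so these solutions may replace $X$ in the definition of $\Theta$.

\subsection{Forms with rank-one matrices}

Suppose that $\bm{A}_{k}=\bm{p}_{k}\bm{q}_{k}^{-}$ for all $k$. Define the real $m\times m$ matrix $\bm{W}$ by
\begin{equation}
w_{kl}=\bm{q}_{k}^{-}\bm{S}\bm{p}_{l},
\label{E-W}
\end{equation}
let $E$ be given by \eqref{E-E}, and put $\pi(\bm{v},\bm{z})=\bm{v}-\bm{z}$. For a cycle $\gamma$ in the digraph of $\bm{W}$, denote its weight by $w(\gamma)$. For any $\bm{\theta}\in\mathbb{R}^{m}$, denote the sum of $\theta_{k}$ over the nodes of $\gamma$ by $\theta(\gamma)$.

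\begin{lemma}
\label{L-W}
We have $\Theta=\pi(E)=\{\bm{\theta}:\ \theta(\gamma)\geq w(\gamma)\ \text{for all cycles }\gamma\}$.
\end{lemma}
\begin{proof}
For $\bm{x}\in X$, put
\begin{equation}
v_{k}=\bm{q}_{k}^{-}\bm{x},
\qquad
z_{l}=-\bm{x}^{-}\bm{p}_{l}.
\label{E-vz}
\end{equation}
Then $\bm{\varphi}(\bm{x})=\bm{v}-\bm{z}$ and $z_{l}\otimes\bm{p}_{l}\leq\bm{x}$. Multiplying the last inequality by $\bm{q}_{k}^{-}\bm{S}$ gives $w_{kl}+z_{l}\leq v_{k}$. So $(\bm{v},\bm{z})\in E$. As $\bm{v}$ can be increased freely within $E$, we obtain $\Theta\subseteq\pi(E)$.

Conversely, let $(\bm{v},\bm{z})\in E$ and $\bm{x}=\bigoplus_{l}z_{l}\otimes\bm{S}\bm{p}_{l}$. This vector is regular and satisfies $\bm{S}\bm{x}=\bm{x}$. We have $\bm{q}_{k}^{-}\bm{x}=\max_{l}(w_{kl}+z_{l})\leq v_{k}$, while $\bm{x}\geq z_{k}\otimes\bm{p}_{k}$ gives $\bm{x}^{-}\bm{p}_{k}\leq-z_{k}$. Thus $\bm{\varphi}(\bm{x})\leq\bm{v}-\bm{z}$.

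Finally, $\bm{\theta}\in\pi(E)$ means that $w_{kl}-\theta_{k}+z_{l}\leq z_{k}$ for some real $\bm{z}$ and all $k,l$. By Lemma~\ref{L-star}, this is equivalent to the cycle inequalities.
\end{proof}

Applied to the single form $\bm{x}^{-}\bm{p}_{l}\bm{q}_{k}^{-}\bm{x}$, the lemma shows that $w_{kl}$ is the minimum of this form over $X$.

Call a cycle \emph{critical} at $\bm{\theta}\in\Theta$ if $\theta(\gamma)=w(\gamma)$. Whenever $(\bm{v},\bm{z})\in E$ and $\bm{\theta}=\bm{v}-\bm{z}$, we have
\begin{equation}
\theta(\gamma)-w(\gamma)=\sum_{(k,l)\in\gamma}(v_{k}-z_{l}-w_{kl}).
\label{E-slack}
\end{equation}
So a cycle is critical exactly when all its arcs are tight. In particular, every cycle in the union of the critical cycles is itself critical.

This union is the same at all relative interior points of a face $F$ of $\Theta$, and we denote it by $\Gamma_{F}$. The face $F$ consists of the points of $\Theta$ at which all cycles of $\Gamma_{F}$ are critical. It belongs to the frontier exactly when $\Gamma_{F}$ covers all $m$ nodes. In that case the face $\pi^{-1}(F)$ of $E$ is bounded too. Indeed, a recession direction $(\bm{v},\bm{z})$ of it has $\bm{v}=\bm{z}$ and $\min_{k}v_{k}\geq\max_{l}z_{l}$, and so is a common shift.

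Let $\mathcal{A}_{m}$ be the set of nonnegative integer vectors $\bm{a}=(a_{1},\ldots,a_{m})$ with sum $m-1$. For $\bm{a}\in\mathcal{A}_{m}$, form the square matrix $\bm{W}_{\bm{a},l}$ by taking row $k$ of $\bm{W}$ exactly $a_{k}$ times, for every $k$, and deleting column $l$.

\begin{theorem}
\label{T-solution}
Under the standing assumptions, let $\bm{A}_{k}=\bm{p}_{k}\bm{q}_{k}^{-}$ for all $k$.
\begin{enumerate}[(i)]
\item Every vertex of the Pareto frontier of \eqref{P} is one of the vectors
\begin{equation}
\bm{\theta}^{\bm{a}}=\bm{W}\bm{z}^{\bm{a}}-\bm{z}^{\bm{a}},
\qquad
z_{l}^{\bm{a}}=\per\bm{W}_{\bm{a},l},
\qquad
\bm{a}\in\mathcal{A}_{m},
\label{E-Cramer}
\end{equation}
and $\Theta=\conv\{\bm{\theta}^{\bm{a}}:\bm{a}\in\mathcal{A}_{m}\}+\mathbb{R}_{+}^{m}$.
\item For a face $F$ of the frontier, the vectors $\bm{x}\in X$ with $\bm{\varphi}(\bm{x})\in F$ are exactly
\begin{equation}
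\bm{x}=\bm{G}_{F}\bm{u},
\qquad
\bm{G}_{F}=\Big(\bm{B}\oplus\bigoplus_{(k,l)\in\Gamma_{F}}(-w_{kl})\otimes\bm{p}_{l}\bm{q}_{k}^{-}\Big)^{\ast},
\qquad
\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{G}_{F})^{-}.
\label{E-GF}
\end{equation}
As $F$ runs over the maximal faces of the frontier, this gives all Pareto-optimal solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $(\bm{W}\bm{z},\bm{z})\in E$ for every real $\bm{z}$, all the vectors $\bm{\theta}^{\bm{a}}$ lie in $\Theta$. It remains to show that they include every vertex $\bm{\theta}$ of $\Theta$.

Take a vertex $(\bm{v},\bm{z})$ of the bounded face $\pi^{-1}(\bm{\theta})$. Its bipartite graph of tight pairs is connected. In particular every row has a tight pair, so $\bm{v}=\bm{W}\bm{z}$. Choose a spanning tree of this graph and let $a_{k}+1$ be the degree of row $k$ in it. The tree has $2m-1$ edges, and therefore $\bm{a}\in\mathcal{A}_{m}$.

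By the inequalities of $E$, every assignment in $\bm{W}_{\bm{a},l}$ has weight at most $\sum_{k}a_{k}v_{k}-\sum_{j\neq l}z_{j}$. Root the tree at column $l$ and assign every other column to its parent row. Row $k$ has $a_{k}$ children, so this is an assignment in $\bm{W}_{\bm{a},l}$. It uses only tight pairs and attains the bound. Hence
\begin{equation*}
z_{l}^{\bm{a}}=z_{l}+\sum_{k}a_{k}v_{k}-\sum_{j}z_{j}.
\end{equation*}
Thus $\bm{z}^{\bm{a}}$ is a shift of $\bm{z}$, and $\bm{\theta}=\bm{\theta}^{\bm{a}}$.

(ii) Let $\bm{x}\in X$ and define $(\bm{v},\bm{z})$ by \eqref{E-vz}. By \eqref{E-slack}, we have $\bm{\varphi}(\bm{x})\in F$ exactly when all arcs of $\Gamma_{F}$ are tight. This means that
\begin{equation*}
\bm{x}^{-}\bm{p}_{l}\bm{q}_{k}^{-}\bm{x}=v_{k}-z_{l}\leq w_{kl},
\qquad
(k,l)\in\Gamma_{F}.
\end{equation*}
Each of these conditions is equivalent to $((-w_{kl})\otimes\bm{p}_{l}\bm{q}_{k}^{-})\bm{x}\leq\bm{x}$. They have a common solution in $X$, because every point of $F$ is a Pareto vector. Lemma~\ref{L-star} now gives \eqref{E-GF}.
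\end{proof}

For $m=1$, the frontier is the point $w_{11}$, and \eqref{E-GF} is the solution found in \cite{KG2024}.

\subsection{Size of the Pareto frontier}

\begin{theorem}
\label{T-bound}
Under the standing assumptions, the frontier of a problem with $m$ rank-one criteria has at most $\kappa_{m,j}$ faces of dimension $j$, for $j=0,\ldots,m-1$. In particular, it has at most $\binom{2m-2}{m-1}$ vertices. For every $m$, there is a problem with $n=2m$ that attains all these bounds.
\end{theorem}
\begin{proof}
Let $F$ be a $j$-face of the frontier. Choose $\bm{\theta}\in F$ outside the images of all those faces of $\pi^{-1}(F)$ whose images have dimension less than $j$. Take a vertex of the polytope $\pi^{-1}(\bm{\theta})$, and let $F'$ be the smallest face of $E$ containing it. The map $\pi$ is injective on $F'$, since otherwise the chosen vertex could move in two opposite directions within $\pi^{-1}(\bm{\theta})$. So $F'$ is a bounded $j$-face of $E$, and $\pi(F')$ is a $j$-dimensional subset of $F$. This subset determines $F$, and Lemma~\ref{L-DS} gives the bounds.

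To attain them, start from the matrix with entries $2$ for $k<l$ and $1$ for $k\geq l$. A cycle on $t$ nodes has weight at most $2t-1$, with equality if it visits its nodes in increasing order. Let $\bm{W}$ be a generic matrix whose entries differ from these by less than $1/(2m)$. Two node-disjoint cycles with $t$ nodes in all then have total weight less than $2t-3/2$. The increasing cycle on the same $t$ nodes has weight greater than $2t-3/2$. Hence two node-disjoint cycles are never critical at the same point of $\pi(E)$.

Let $F'$ be a bounded face of $E$, and regard its tight pairs as the arcs of a digraph on $m$ nodes. Every node $k$ has an outgoing and an incoming arc, since otherwise $v_{k}$ could increase or $z_{k}$ decrease without bound. If there were several strong components, the first and the last in a topological order would contain two node-disjoint cycles, both critical by \eqref{E-slack}. So the digraph is strongly connected.

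Every arc of it therefore lies on a cycle. By \eqref{E-slack}, $F'$ is the full preimage of the face of $\pi(E)$ on which these cycles are critical. Moreover, a direction $(\bm{v},\bm{z})$ parallel to $F'$ with $\bm{v}=\bm{z}$ has $z_{k}=z_{l}$ on all arcs, and is a common shift. Thus $\pi$ maps distinct bounded faces of $E$ onto distinct bounded faces of $\pi(E)$ and preserves their dimensions. By Lemma~\ref{L-DS}, all bounds are attained.

Finally, every real matrix $\bm{W}$ arises from a problem \eqref{P}. Take the $2m$ unknowns $v_{k}$ and $z_{k}$, the constraints $v_{k}\geq z_{l}+w_{kl}$, the criteria $v_{k}-z_{k}$, and a common window $[0,L]$. For large $L$, the minimum of $v_{k}-z_{l}$ is $w_{kl}$, so \eqref{E-W} returns $\bm{W}$.
\end{proof}

\subsection{Computation of the Pareto frontier}

The matrix $\bm{W}$ costs $O(n^{3}+mn^{2}+m^{2}n)$ operations, and the vectors \eqref{E-Cramer} cost another $4^{m}m^{O(1)}$. The frontier may be much smaller than $4^{m}$, however. We now compute it in time that adapts to its actual size.

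For a node $k$ of a digraph, a \emph{$k$-separator} is a set of other nodes that meets every cycle through $k$. The next lemma carries the method of \cite{Berry2000} over to digraphs.

\begin{lemma}
\label{L-sep}
The inclusion-minimal $k$-separators of a digraph can be listed with polynomial delay.
\end{lemma}
\begin{proof}
If $k$ has a loop, there are none. Otherwise split $k$ into a source $s$ and a sink $t$, so that the cycles through $k$ become the $s$--$t$ paths. Write $\partial U$ for the set of nodes outside $U$ that are entered by an arc from $U$. Call $U$ \emph{admissible} if $s\in U$, all its nodes are reachable from $s$ inside $U$, and $t\notin U\cup\partial U$.

For an admissible $U$, let $Z(U)$ consist of the nodes of $\partial U$ from which $t$ is reachable without returning to $U\cup\partial U$. This is a separator, because it contains the last node of any $s$--$t$ path in $U\cup\partial U$. It is minimal, because each of its nodes lies on an $s$--$t$ path that meets $\partial U$ only once. For a minimal separator $Z$, let $U_{Z}$ be the set of nodes reachable from $s$ while avoiding $Z$. Then $\partial U_{Z}=Z$.

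Let $Y$ be a minimal separator and let $U\subseteq U_{Y}$ be admissible. We claim that
\begin{equation}
U\subseteq U_{Z(U)}\subseteq U_{Y}.
\label{E-nest}
\end{equation}
The first inclusion is clear. If the second fails, some node $i\in Y$ is reachable from $s$ while avoiding $Z(U)$. Since $Y$ is minimal, there is a path from $i$ to $t$ whose later nodes avoid $Y$. These nodes also avoid $U_{Y}$, and hence avoid $Z(U)\subseteq U_{Y}\cup Y$. The two paths together contradict the fact that $Z(U)$ is a separator.

Start with $Z(\{s\})$. From each separator $Z$ found, form $Z(U_{Z}\cup\{i\})$ for all $i\in Z$ such that $U_{Z}\cup\{i\}$ is admissible. If $U_{Z}\subsetneq U_{Y}$, there is a node $i\in Z\cap U_{Y}$, and by \eqref{E-nest} the corresponding step enlarges $U_{Z}$ within $U_{Y}$. So every $Y$ is reached. Each separator is processed once, in polynomial time, and is output at that moment.
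\end{proof}

Separators describe how one criterion is traded for others. Let $\bm{\theta}$ lie in the relative interior of a face $F$ of the frontier, and let $\bm{\eta}\in\Theta$. Every cycle of $\Gamma_{F}$ has $\eta(\gamma)\geq w(\gamma)=\theta(\gamma)$. Therefore
\begin{equation}
\eta_{k}<\theta_{k}
\quad\Longrightarrow\quad
\{l:\eta_{l}>\theta_{l}\}\ \text{is a $k$-separator of }\Gamma_{F}.
\label{E-trade}
\end{equation}

To \emph{reduce} a solution of a system of cycle inequalities, we take $l=1,\ldots,m$ in turn and lower its $l$th coordinate by the least slack of a cycle through $l$. Each slack is found by a shortest path computation without negative cycles. The result is a minimal solution, at which every node lies on a cycle with zero slack. We write $\bm{e}_{k}$ and $\bm{e}_{Z}$ for the ordinary $0/1$ indicator vectors of $k$ and $Z$, and put
\begin{equation*}
\Phi(\bm{\theta},\bm{\eta})=\sum_{l}\max(\theta_{l}-\eta_{l},0).
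\end{equation*}
For minimal vectors, $\Phi(\bm{\theta},\bm{\eta})=0$ only if $\bm{\theta}=\bm{\eta}$.

\begin{theorem}
\label{T-list}
Under the standing assumptions, let all criteria in \eqref{P} have rank one, and let $m$ be part of the input.
\begin{enumerate}[(i)]
\item For integer data, all Pareto vectors of the integer problem can be listed in incremental polynomial time. That is, once $N$ vectors have been listed, the algorithm finds another or stops, in time polynomial in $N$ and the input length.
\item For rational data, all faces $F$ of the real frontier, each given by $\Gamma_{F}$ and $\bm{G}_{F}$, can be listed in time polynomial in the input length and the number of faces.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The matrix $\bm{W}$ is integer. At an integer point of $\Theta$, every noncritical cycle has slack at least $1$, and a cycle passes through each node at most once. It follows that the minimal elements of $\Theta\cap\mathbb{Z}^{m}$ are the integer points of the real frontier.

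Let $\bm{\theta}$ be such a point, and let $F$ be the smallest face containing it. For a node $k$ and a minimal $k$-separator $Z$ of $\Gamma_{F}$, the vector $\bm{\theta}-\bm{e}_{k}+\bm{e}_{Z}$ belongs to $\Theta$. Indeed, each critical cycle through $k$ recovers the lost unit in $Z$, and each noncritical cycle can spare it. Call the reduction $\bm{\theta}'$ of this vector a \emph{successor} of $\bm{\theta}$.

For fixed $\bm{\theta}$ and $k$, distinct separators give distinct successors. By \eqref{E-trade}, the set $\{l:\theta'_{l}>\theta_{l}\}$ is a $k$-separator. It is contained in $Z$, and so equals $Z$.

Every other Pareto vector $\bm{\eta}$ can be reached from $\bm{\theta}$ through successors. Choose $k$ with $\eta_{k}<\theta_{k}$. By \eqref{E-trade}, there is a minimal $k$-separator $Z\subseteq\{l:\eta_{l}\geq\theta_{l}+1\}$. The corresponding successor has $\Phi(\bm{\theta}',\bm{\eta})\leq\Phi(\bm{\theta},\bm{\eta})-1$, and we repeat this step until $\Phi$ vanishes.

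The algorithm starts by reducing the vector with entries $\max_{l}w_{kl}$. It then generates the successors of every vector found, using Lemma~\ref{L-sep}, and outputs each new one at once. While $N$ vectors are known, at most $mN^{2}$ triples $(\bm{\theta},k,Z)$ can yield a known successor. Each triple takes polynomial time, which proves (i).

(ii) Let $N$ be the number of faces of the frontier. Each face is the image of an explicitly given face of $E$. So linear programming finds in polynomial time its affine hull, a vertex, a relative interior point, and its intersection with a line. The critical arcs at a point are found by shortest paths.

A polytope of dimension $j$ has at least $2^{j}$ faces. A vector parallel to it is determined by $j$ suitable coordinates. This gives the following fact.
\begin{quote}
$(\ast)$ At most $3^{\dim F}\leq N^{2}$ vectors of $\{-1,0,1\}^{m}$ are parallel to a given face $F$ of the frontier. They can be listed in time polynomial in $N$ and the input length.
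\end{quote}
The algorithm starts from one vertex and applies two operations to every face $F$ that it finds.

\emph{Descent} lists all faces of $F$. By the first paragraph of the proof of Theorem~\ref{T-bound}, an edge of the frontier is parallel to the image of an edge of $E$. The latter has as its direction the indicator of one of its two components. So every edge of $F$ has a direction in $\{-1,0,1\}^{m}$. From each known vertex of $F$, move as far as possible within $F$ along each vector in $(\ast)$, and keep the endpoints that are vertices. This finds all vertices of $F$, since the graph of a polytope is connected. All other faces of $F$ arise by repeatedly taking the smallest face that contains a known face and a vertex. That face is identified by the critical arcs at the midpoint between the vertex and a relative interior point of the known face.

\emph{Ascent} uses the cone of feasible directions at the relative interior points of $F$,
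\begin{equation*}
T_{F}=\{\bm{d}:\ d(\gamma)\geq0\ \text{for all cycles $\gamma$ of }\Gamma_{F}\}.
\end{equation*}
For every $k$ and every minimal $k$-separator $Z$ of $\Gamma_{F}$, the vector $\bm{d}^{0}=\bm{e}_{Z}-\bm{e}_{k}$ lies in $T_{F}$. Let $\bm{d}$ be its reduction within $T_{F}$. Take any $\bm{\theta}$ in the relative interior of $F$ and a small $\varepsilon>0$. The critical cycles at $\bm{\theta}+\varepsilon\bm{d}$ are the cycles of $\Gamma_{F}$ with $d(\gamma)=0$, and they cover all nodes. They therefore define a face $F'\supseteq F$ of the frontier that contains $\bm{\theta}+\varepsilon\bm{d}$ and does not depend on $\bm{\theta}$. Ascent adds all these faces $F'$.

To bound the work, we show that $\bm{d}\in\{-1,0,1\}^{m}$ and $Z=\{l:d_{l}=1\}$. By minimality, each $i\in Z$ lies on a cycle $\gamma_{i}$ of $\Gamma_{F}$ through $k$ that meets $Z$ only in $i$. As $d^{0}(\gamma_{i})=0$ and $Z\neq\emptyset$, the reduction leaves the coordinates in $Z\cup\{k\}$ unchanged.

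Let $l$ be any other node, and let $\gamma$ be a cycle of $\Gamma_{F}$ through $l$. If $\gamma$ avoids $Z$, then $d^{0}(\gamma)=0$. Otherwise let $i$ and $j$ be the first and last nodes of $Z$ on $\gamma$, counting from $l$. Go from $l$ to $i$ along $\gamma$, then to $k$ along $\gamma_{i}$, to $j$ along $\gamma_{j}$, and back to $l$ along $\gamma$. This closed walk visits $Z$ twice and $k$ at least once, so the sum of $\bm{d}^{0}$ over it is at most $1$. It splits into cycles of $\Gamma_{F}$, all with nonnegative sums. In both cases, then, some cycle through $l$ has slack at most $1$, and the reduction lowers coordinate $l$ by $0$ or $1$.

Thus distinct separators give distinct vectors of $\{-1,0,1\}^{m}$, each parallel to a face of the frontier. By $(\ast)$, there are at most $N^{3}$ minimal separators for each pair $(F,k)$. With Lemma~\ref{L-sep}, both operations take time polynomial in $N$ and the input length.

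It remains to show that no face is missed. Let $K$ be the union of the faces found. It is compact, and by descent each of its points lies in the relative interior of a face found. For a Pareto vector $\bm{\eta}$, choose $\bm{\theta}\in K$ that minimizes $\Phi(\bm{\theta},\bm{\eta})$. Suppose that $\bm{\theta}\neq\bm{\eta}$, and take $k$ with $\eta_{k}<\theta_{k}$. By \eqref{E-trade}, there is a minimal $k$-separator $Z\subseteq\{l:\eta_{l}>\theta_{l}\}$. For small $\varepsilon>0$, ascent shows that $K$ contains the point
\begin{equation*}
\bm{\theta}+\varepsilon\bm{d}\leq\bm{\theta}+\varepsilon(\bm{e}_{Z}-\bm{e}_{k}).
\end{equation*}
This point has a smaller value of $\Phi$, a contradiction. So $K$ is the whole frontier, and every face has been found.
\end{proof}

\subsection{Forms with matrices of higher rank}

Let $\bm{A}=(a_{ij})$ be a nonzero matrix of any shape. A \emph{criterion of type $\bm{A}$} is a function
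\begin{equation*}
\max_{i,j}(a_{ij}+x''_{j}-x'_{i}),
\end{equation*}
where the $x'_{i}$ and $x''_{j}$ are distinct components of $\bm{x}$. It is a conjugate quadratic form whose matrix is a copy of $\bm{A}$ padded with $-\infty$, and so has the same tropical rank. We show that Theorem~\ref{T-list}(i) extends to no further type unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{T-hard}
Fix an integer matrix $\bm{A}$ of tropical rank at least two. Given an integer problem \eqref{P} with all criteria of type $\bm{A}$, and a list of its Pareto vectors, it is $\mathrm{NP}$-complete to decide whether another Pareto vector exists. Here $m$ is part of the input. Hence the Pareto vectors of these problems cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
The list is incomplete exactly when some feasible integer $\bm{x}$ has $\bm{\varphi}(\bm{x})\not\geq\bm{\theta}$ for all listed $\bm{\theta}$. So the problem is in $\mathrm{NP}$.

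Take a formula in conjunctive normal form with nonempty clauses. Append two copies of a clause consisting of one variable and its negation, and let $\mu$ be the resulting number of clauses. Introduce an integer unknown $\xi_{i}$ for each variable, and integer unknowns $\lambda_{0},\ldots,\lambda_{\mu}$, subject to
\begin{equation*}
0\leq\xi_{i}\leq\lambda_{0}\leq\lambda_{1}\leq\cdots\leq\lambda_{\mu}=1.
\end{equation*}
For each occurrence of variable $i$ in clause $j$, introduce the criterion
\begin{equation*}
\max(\lambda_{0}-\xi_{i},\ \lambda_{j}-\lambda_{j-1})
\qquad\text{or}\qquad
\max(\xi_{i}-0,\ \lambda_{j}-\lambda_{j-1}),
\end{equation*}
according as the literal is positive or negative.

If $\lambda_{0}=0$, then all $\xi_{i}$ vanish and exactly one $j$ has $\lambda_{j}-\lambda_{j-1}=1$. The vector of criteria is then the indicator $\bm{\chi}_{j}$ of the occurrences in clause $j$. If $\lambda_{0}=1$, it is the indicator of the occurrences that are false under the assignment $(\xi_{i})$. Such a vector has ones in both appended clauses, and so lies below no $\bm{\chi}_{j}$. Hence $\bm{\chi}_{1},\ldots,\bm{\chi}_{\mu}$ are Pareto vectors. The vector of an assignment lies above $\bm{\chi}_{j}$ exactly when clause $j$ is false. Another Pareto vector therefore exists if and only if the formula is satisfiable.

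It remains to write the criteria with type $\bm{A}$. Each has the form $\max(\tau_{2}-\tau_{1},\tau_{4}-\tau_{3})$, where the constraints ensure that $0\leq\tau_{1}\leq\tau_{2}\leq\tau_{3}\leq\tau_{4}\leq1$. Number the rows and columns of $\bm{A}$ so that $a_{11}+a_{22}>a_{12}+a_{21}$, and choose an integer $t$ with
\begin{equation*}
a_{21}-a_{11}\leq t\leq a_{22}-a_{12}-1.
\end{equation*}
For each criterion, add new unknowns tied to the old ones by
\begin{equation*}
x'_{1}=\tau_{1},
\qquad
x''_{1}=\tau_{2}-a_{11},
\qquad
x'_{2}=\tau_{3}+t,
\qquad
x''_{2}=\tau_{4}+t-a_{22}.
\end{equation*}
The terms $(1,1)$ and $(2,2)$ of the criterion of type $\bm{A}$ equal $\tau_{2}-\tau_{1}$ and $\tau_{4}-\tau_{3}$. The term $(1,2)$ is at most $\tau_{4}-\tau_{1}-1\leq0$, and the term $(2,1)$ is at most $\tau_{2}-\tau_{3}\leq0$. Fix the remaining $x'_{i}$ at a large integer $L$ and the remaining $x''_{j}$ at $-L$, so that all other terms are negative. The criterion then has the required value. All constraints are integer bounds on unknowns or on their differences, and all unknowns are bounded. So we have a problem \eqref{P} of polynomial size.

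Finally, run a supposed output-polynomial algorithm for the time that it is allowed on $\mu$ outputs. The formula is unsatisfiable exactly when the algorithm stops with the list $\bm{\chi}_{1},\ldots,\bm{\chi}_{\mu}$.
\end{proof}

One feature of Theorem~\ref{T-bound} survives in higher rank: the size of the real frontier is bounded independently of $n$. For nonnegative integer vectors $\bm{t}=(t_{1},\ldots,t_{m})$, define
\begin{equation*}
\bm{H}_{(0,\ldots,0)}=\bm{S},
\qquad
\bm{H}_{\bm{t}}=\bigoplus_{k:\,t_{k}>0}\bm{H}_{\bm{t}-\bm{e}_{k}}\bm{A}_{k}\bm{S}.
\end{equation*}

\begin{theorem}
\label{T-rank}
Under the standing assumptions, let $\bm{A}_{k}$ have tropical rank $r_{k}$. Then $\Theta$ is defined by the $\prod_{k}(r_{k}+1)-1$ inequalities
\begin{equation*}
\sum_{k}t_{k}\theta_{k}\geq\tr\bm{H}_{\bm{t}},
\qquad
0\leq t_{k}\leq r_{k},
\qquad
\bm{t}\neq(0,\ldots,0),
\end{equation*}
where $\tr$ denotes the largest diagonal entry. Conversely, for every matrix $\bm{A}$ of tropical rank $r\geq1$, there is a problem with one criterion of type $\bm{A}$ and one of rank one whose real frontier has $r$ edges.
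\end{theorem}
\begin{proof}
Fix $\bm{\theta}$. Form a multigraph from the arcs of $\bm{S}$ and, for each $k$, the arcs of $(-\theta_{k})\otimes\bm{A}_{k}$, which we give colour $k$. By Lemma~\ref{L-star}, $\bm{\theta}\in\Theta$ exactly when no closed walk has positive weight. Since $\bm{S}\bm{S}=\bm{S}\geq\bm{I}$, the largest weight of a closed walk with $t_{k}$ arcs of each colour $k$ is $\tr\bm{H}_{\bm{t}}-\sum_{k}t_{k}\theta_{k}$. A positive closed walk must have a coloured arc. It suffices to show that one with the fewest coloured arcs has at most $r_{k}$ arcs of colour $k$.

Let this walk have weight $\omega>0$, and let $(i_{1},j_{1}),\ldots,(i_{t},j_{t})$ be its arcs of colour $k$. Write $\bm{A}_{k}=(a_{ij})$. For $s'\neq s$, let $Q(s',s)$ be the weight of the part of the walk from the end of arc $s'$ to the end of arc $s$. Replacing the last arc $(i_{s},j_{s})$ of this part by $(i_{s},j_{s'})$ gives a closed walk with fewer coloured arcs. Its weight is not positive, so
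\begin{equation*}
a_{i_{s}j_{s'}}-a_{i_{s}j_{s}}\leq-Q(s',s).
\end{equation*}
This also holds when $a_{i_{s}j_{s'}}=-\infty$.

Let $\sigma$ be a permutation of $1,\ldots,t$ other than the identity. Sum these inequalities with $s'=\sigma(s)$ over all $s$ moved by $\sigma$. The corresponding parts together go round the walk a positive whole number of times. Hence
\begin{equation*}
\sum_{s}a_{i_{s}j_{\sigma(s)}}\leq\sum_{s}a_{i_{s}j_{s}}-\omega.
\end{equation*}
The rows $i_{s}$ are distinct, and so are the columns $j_{s}$, since otherwise a transposition would tie with the identity. They thus form a nonsingular submatrix, and $t\leq r_{k}$.

For the converse, number the rows and columns of $\bm{A}$ so that the identity is the unique optimal permutation in the leading $r\times r$ block. For small $\varepsilon>0$, the arcs $(i,j)$ with $i\neq j$, $i,j\leq r$ and weights $a_{ij}-a_{ii}+\varepsilon$ form no positive cycle. Lemma~\ref{L-star} gives numbers $\beta_{i}$ with $a_{ij}-a_{ii}+\beta_{j}-\beta_{i}\leq-\varepsilon$ for all these pairs. Introduce unknowns $0=\tau_{0}\leq\tau_{1}\leq\cdots\leq\tau_{r}\leq\varepsilon$, and impose
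\begin{equation*}
x'_{i}=\tau_{i-1}+a_{ii}+\beta_{i},
\qquad
x''_{i}=\tau_{i}+\beta_{i},
\qquad
i=1,\ldots,r.
\end{equation*}
Fix the other $x'_{i}$ and $x''_{j}$ as in the previous proof. The criterion of type $\bm{A}$ becomes $\max_{i}(\tau_{i}-\tau_{i-1})$. As the second criterion, take the rank-one form $\tau_{0}+\max_{0\leq i\leq r}(\rho_{i}-\tau_{i})$, where $\rho_{0}=0$ and
\begin{equation*}
\varepsilon/r>\rho_{1}-\rho_{0}>\cdots>\rho_{r}-\rho_{r-1}>0.
\end{equation*}
If the first criterion is at most $\theta_{1}\in[0,\rho_{1}]$, the second is smallest at $\tau_{i}=i\theta_{1}$. The frontier is thus the graph of $\theta_{2}=\max_{i}(\rho_{i}-i\theta_{1})$ over $[0,\rho_{1}]$, which has $r$ edges with slopes $-r,\ldots,-1$.
\end{proof}

For $m=1$, the minimum equals $\max_{1\leq t\leq r}\tr((\bm{A}\bm{S})^{t})/t$, where $r$ is the tropical rank of $\bm{A}$. The disappearance of tropical roots from the formula of \cite{KG2024} is the case $r=1$.

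\section{Solution of project scheduling problems}
\label{S-SPSP}

We return to Section~\ref{S-PSP}. As shown in \cite{KG2024}, the substitution $\bm{y}=\bm{C}\bm{x}$ turns \eqref{E-constraints} into
\begin{equation*}
\bm{R}\bm{x}\leq\bm{x},
\qquad
\bm{g}\leq\bm{x}\leq\bm{s},
\qquad\text{where}\quad
\bm{R}=\bm{B}\oplus\bm{D}\bm{C},
\quad
\bm{s}^{-}=\bm{f}^{-}\bm{C}\oplus\bm{h}^{-}.
\end{equation*}
Let $\bm{p}_{k}$ have entries $0$ on $I_{k}$ and $-\infty$ elsewhere. Put $\bm{q}_{k}^{-}=\bm{p}_{k}^{T}\bm{C}$ if subproject $k$ is judged by its makespan, and $\bm{q}_{k}^{-}=\bm{p}_{k}^{T}$ if it is judged by the deviation of start times.

\begin{theorem}
\label{T-sched}
Let the constraints \eqref{E-constraints} be consistent, with finite durations and time bounds, and let the criteria be given by \eqref{E-criteria}. Then the formulas of Theorem~\ref{T-solution}, the bounds of Theorem~\ref{T-bound} and the algorithms of Theorem~\ref{T-list} apply with $\bm{R}$ and $\bm{s}$ in place of $\bm{B}$ and $\bm{h}$, and with
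\begin{equation*}
w_{kl}=\bm{q}_{k}^{-}(\bm{R}\oplus\bm{g}\bm{s}^{-})^{\ast}\bm{p}_{l},
\qquad
\bm{y}=\bm{C}\bm{x}.
\end{equation*}
The bounds are attained by the makespans of $m$ disjoint subprojects with two activities each.
\end{theorem}
\begin{proof}
We have $\varphi_{k}=\bm{x}^{-}\bm{p}_{k}\bm{q}_{k}^{-}\bm{x}$. The vectors $\bm{p}_{k}$ and $\bm{q}_{k}$ are nonzero, and $\bm{g}$ and $\bm{s}$ are regular, so the standing assumptions hold. The substitution keeps integer data integer and rational data rational.

In the extremal problem of Theorem~\ref{T-bound}, regard $z_{k}$ and $v_{k}$ as the start times of two activities of zero duration that form subproject $k$. Since $w_{kk}>0$ there, its makespan equals $v_{k}-z_{k}$.
\end{proof}

For makespans, $w_{kl}$ is the least possible time from the start of subproject $l$ to the end of subproject $k$. These $m^{2}$ numbers determine all trade-offs.

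If all $\bm{p}_{k}$ coincide, then $w_{kl}=w_{kk}$. The loop inequalities then imply all other cycle inequalities, and the frontier is a single point. So the makespan and the deviation of start times of a whole project can always be minimized together. This explains the common solution observed in Examples~1 and~2 of \cite{KG2024}.

\section{Application to vaccination scheduling}
\label{S-AVS}

\begin{example}
A centre runs three vaccination stations within a period of four hours. Station $k$ opens at time $z_{k}$ and closes at time $v_{k}$, both in $[0,4]$. Because patients move between stations, station $k$ cannot close until $w_{kl}$ hours after station $l$ opens, where
\begin{equation*}
\bm{W}=
\begin{pmatrix}
1&2&1\\
1&1&2\\
2&1&1
\end{pmatrix}.
\end{equation*}
Each station wants to minimize its working time $v_{k}-z_{k}$. The minimum of $v_{k}-z_{l}$ is $w_{kl}$, so this is also the matrix \eqref{E-W}.

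For $\bm{a}=(2,0,0)$, formula \eqref{E-Cramer} gives $\bm{z}^{\bm{a}}=(3,2,3)^{T}$ and $\bm{\theta}^{\bm{a}}=(1,3,2)^{T}$. For $\bm{a}=(1,1,0)$, it gives $\bm{z}^{\bm{a}}=(4,3,3)^{T}$ and $\bm{\theta}^{\bm{a}}=(1,2,3)^{T}$. The other four vectors are cyclic permutations of these two. The frontier is therefore the hexagon
\begin{equation*}
\theta_{1}+\theta_{2}+\theta_{3}=6,
\qquad
1\leq\theta_{k}\leq3,
\end{equation*}
which attains the bounds of Theorem~\ref{T-bound}.

Its critical digraph has the arcs $(1,2)$, $(2,3)$ and $(3,1)$. By Theorem~\ref{T-solution}, the Pareto-optimal schedules are exactly those with
\begin{equation*}
v_{1}=z_{2}+2,
\qquad
v_{2}=z_{3}+2,
\qquad
v_{3}=z_{1}+2,
\qquad
|z_{k}-z_{l}|\leq1,
\qquad
0\leq z_{k}\leq2.
\end{equation*}
In whole hours there are seven Pareto vectors: the six vertices and the equal split $(2,2,2)$.
\end{example}

\section{Conclusions}
\label{S-C}

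Under finite time windows, rank-one criteria admit a complete solution in any number. The optimal schedules keep the parametric form known for one criterion, the size of the frontier obeys an exact bound that is independent of the project, and the frontier can be listed in output-polynomial time. For integer schedules, no other type of conjugate quadratic form has the last property unless $\mathrm{P}=\mathrm{NP}$.

Two algorithmic questions are left open. Our algorithm for real schedules is polynomial in the number of all faces, and we do not know whether the vertices alone can be listed in time polynomial in their own number. We also do not know whether the integer Pareto vectors can be listed with polynomial delay.

\end{document}
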